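# The Complexity of Nash-Cournot Equilibria with Price Caps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nash-Cournot games with linear costs, bounded polyhedral strategy sets, concave nonincreasing piecewise linear prices, and transmission fees that the firms take as given. An exact equilibrium can be computed in polynomial time if at most one price function is not affine. With two price caps the problem is PPAD-complete, even for two firms and no network. In the bilateral model of an electric power market the threshold lies one firm higher: two firms can be handled in polynomial time, while three firms and two capped markets on a DC network are PPAD-complete. For bilateral markets with normalized data in which every firm may sell in every market, we give a polynomial-time additive approximation scheme, for any number of firms and caps. If market access is restricted, a constant error is PPAD-hard already on a star network.

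**Key words:** Nash-Cournot equilibrium, price cap, electric power market, piecewise quadratic program, PPAD

**Mathematics Subject Classification:** 90C20, 90C33, 91A68, 68Q17

## 1 Introduction

Hobbs and Pang [10] introduced price caps, and more generally concave piecewise linear prices, into the Nash-Cournot model of a bilateral electric power market [9, 15]. With affine prices, an equilibrium of this model is obtained from one convex quadratic program. With a cap, one faces a multi-valued variational inequality that is not monotone. Lemke's method still finds an equilibrium [10], and Pang and Sun [16] developed a penalty method for a class of piecewise quadratic games abstracted from the model. Neither method comes with a polynomial bound. This paper determines how many firms and how many caps an exact polynomial algorithm can handle, unless all of PPAD [17] is solvable in polynomial time.

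Throughout, costs are linear, strategy sets are bounded polyhedra, and prices are concave, nonincreasing and piecewise linear. Call a market *kinked* if its price is not affine. One kinked market can be handled in polynomial time for any number of firms (Theorem 1), whereas two caps make a duopoly PPAD-complete (Theorem 4). In a bilateral market, where a firm only has to match its sales with the output of its plants, a duopoly is polynomially solvable for any number of kinked markets (Theorem 2). Three firms and two capped markets are PPAD-complete, although the network obeys the DC load flow laws and both markets have the same cap (Theorem 5). Removing either cap, or any firm, puts these instances in a polynomially solvable class.

The last two hardness results use numbers with many digits and concern exact equilibria. For approximate equilibria of bilateral markets with normalized data, what matters is market access. If every firm may sell everywhere, there is a polynomial-time approximation scheme for any number of firms and caps (Theorem 3). If each firm is confined to one market, a fixed positive error is PPAD-hard, even on a star (Theorem 6). Theorems 2 and 3 do not include the additional joint constraints on the firms that are allowed in [10]. The hardness results do not need them.

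Earlier complexity results concern related models without a transmission operator. Polynomial algorithms are known for Cournot competition with monotone marginal revenues [1] and with firm-specific affine prices [8]. Bhaskar and Lolakapuri [2] treat any fixed number of players on parallel links with smooth convex costs, by nested bisection on marginal costs. Theorem 2 also bisects on a marginal cost, and Theorem 5 shows that with caps and a network no polynomial extension to three firms can be expected. Klimm and Warode [12] prove PPAD-completeness for splittable routing with player-specific affine costs. Closest to our work, Hajiaghayi and Mahdavi [7] classify Cournot games with common concave polynomial prices by the degree and by the number of firms sharing a market. In Theorems 4 and 5 the total numbers of firms and of markets are both constant.

The reason for the hardness is simple. Where the price is at its cap, a firm cannot move it and acts as a price taker. Just past the kink, the firm withholds output. An arbitrarily small change in total supply therefore switches the market shares by a fixed amount, and two such switches can close the feedback loop of a planar fixed point problem. We take that problem, and the idea of evaluating a circuit by a weighted linear program, from Mehta [14]. The approximation scheme enumerates aggregates, as is done for summarization and anonymous games [11, 3]. Here the aggregates are two functions of one variable. Once they are fixed, the equilibrium problem becomes a composite separable program of the kind studied in [16].

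Section 2 treats the general game and Section 3 gives the algorithms for bilateral markets. Sections 4 and 5 contain the hardness results.

## 2 The Nash-Cournot Problem

Firm $f$ chooses $x^f$ in a bounded polyhedron $X^f=\{x: D^fx\le d^f\}$. Among the coordinates of $x^f$ are the firm's sales $s_{fi}\ge0$ in the markets $i\in M$, and we write $S_i\equiv\sum_f s_{fi}$. The price $p_i$ is a concave, nonincreasing, piecewise linear function on $[0,\infty)$, given by the list of its pieces. A *capped* market has $p_i(S)=P-b(S-K)_+$.

Given the rivals' sales and a vector $w$ of transmission fees, firm $f$ solves

$$
\begin{array}{ll}\text{maximize}&\displaystyle\sum_{i\in M}p_i(S_i)\,s_{fi}-(c^f)^Tx^f-w^TA^fx^f\\ \text{subject to}&x^f\in X^f.\end{array}\tag{1}
$$

An operator maximizes $w^Ty$ over a polyhedron $Y=\{y:Hy\le T\}$. An *equilibrium* is a triple $(x,y,w)$ at which all these problems are solved and $y=\sum_fA^fx^f$. We assume that $\sum_fA^fx^f\in Y$ for some $x\in\prod_fX^f$. If all $A^f$ vanish and $Y=\{0\}$, this is an ordinary Nash game *without network*.

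All data are rational, of total length $L$. We use the fact that a convex quadratic program can be solved exactly, with multipliers, in polynomial time [13]. When a small parameter is to be chosen, $O(\cdot)$ in an error estimate hides a factor of at most $2^{\mathrm{poly}(L)}$ that is independent of the parameter. A sufficiently small value thus has polynomial length.

Let $B_i(S)\equiv[-p_i'(S-),-p_i'(S+)]$, with $B_i(0)\equiv\{-p_i'(0+)\}$. The revenue $p_i(S_i)s_{fi}$ is concave in $s_{fi}\ge 0$, and its one-sided derivatives are the endpoints of $p_i(S_i)-s_{fi}B_i(S_i)$. Let $\mathbf 1_{fi}$ be the unit vector of the coordinate $s_{fi}$. The equilibria are then described by the Karush-Kuhn-Tucker (KKT) system

$$
\begin{array}{l}
\alpha_i=S_i,\qquad \pi_i=p_i(\alpha_i),\qquad t_{fi}\in s_{fi}B_i(\alpha_i),\qquad y=\sum_fA^fx^f,\\[3pt]
(D^f)^T\nu^f=\sum_i(\pi_i-t_{fi})\mathbf 1_{fi}-c^f-(A^f)^Tw,\qquad 0\le\nu^f\perp d^f-D^fx^f\ge0,\\[3pt]
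w=H^T\mu,\qquad 0\le\mu\perp T-Hy\ge0.
\end{array}\tag{2}
$$

This system is a formula of polynomial length, built from weak linear inequalities by "and" and "or". Indeed, the conditions on $(\alpha_i,\pi_i,t_{fi})$ are a disjunction over the pieces and breakpoints of $p_i$. A complementarity condition says that two numbers are nonnegative and one of them is nonpositive. A standard argument shows that it suffices to solve such formulas approximately.

**Proposition 1** *There is a polynomial $Q$ with the following property. Let a formula of length $L$ be built from rational inequalities $a^Tz\le d$ by "and" and "or". Given a rational point that satisfies the formula when every $d$ is increased by $2^{-Q(L)}$, a point that satisfies it exactly can be computed in polynomial time.*

**Proof.** Let $I$ be the set of inequalities that the given point satisfies in the relaxed sense. Minimize $t\ge0$ subject to $a^Tz\le d+t$ for the members of $I$. The optimal value has length polynomial in $L$, uniformly in $I$ [18, Chapter 10], and it is at most $2^{-Q(L)}$. For suitable $Q$ it is therefore zero. An optimal solution satisfies every inequality in $I$, and hence the formula. □

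We now replace each kinked price by one of its supporting lines. This leaves one unknown per kinked market. For the market model, existence and a pivoting method are in [10]; see [6] for general techniques for proving membership in PPAD.

**Theorem 1** *The game (1) has a rational equilibrium, and computing one is in PPAD. If at most one market is kinked, an equilibrium can be computed in polynomial time.*

**Proof.** Let $R$ exceed all breakpoints and all feasible total sales. For a kinked market $i$, let $\beta_i^-$ and $\beta_i^+$ be the least and greatest values of $-p_i'$. Each $q_i\in[\beta_i^-,R+\beta_i^+]$ has a unique decomposition

$$
q_i=\alpha_i+\beta_i,\qquad \alpha_i\in[0,R],\quad\beta_i\in B_i(\alpha_i).
$$

Both terms are nondecreasing and 1-Lipschitz in $q_i$. For an affine market put $\alpha_i=0$ and $\beta_i=-p_i'$. Given $q$ and $\delta>0$, let $x(q)$ solve

$$
\begin{array}{ll}\text{maximize}&\displaystyle\sum_i\Big[(p_i(\alpha_i)+\beta_i\alpha_i)S_i-\frac{\beta_i}2\Big(S_i^2+\sum_fs_{fi}^2\Big)\Big]-\sum_f(c^f)^Tx^f-\frac\delta2\|x\|^2\\
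\text{subject to}&x^f\in X^f\ \text{ for all } f,\qquad H\sum_fA^fx^f\le T.\end{array}\tag{3}
$$

The objective is $\delta$-strongly concave, and its gradient on the feasible set is $O(1)$-Lipschitz in $q$. Hence $x(q)$ is $O(1/\delta)$-Lipschitz. So is the map $\Gamma_i(q)\equiv\beta_i+S_i(q)$. This map sends the box of the $q_i$ into itself, and $\Gamma_i(q)-q_i=S_i(q)-\alpha_i$.

Suppose $\|\Gamma(q)-q\|_\infty\le\delta$. In the affine markets reset $\alpha_i=S_i(q)$, which does not change (3). The derivative of the bracket in (3) with respect to $s_{fi}$ is

$$
p_i(\alpha_i)-\beta_is_{fi}-\beta_i(S_i-\alpha_i).
$$

Thus the KKT conditions of (3) give (2), with $t_{fi}=\beta_is_{fi}$, up to errors $O(\delta)$. For small $\delta$, Proposition 1 yields an exact equilibrium.

A suitable rational $q$ exists by Brouwer's theorem and continuity. For a polynomial-time computable self-map of a box, with Lipschitz constant and tolerance given in binary, finding such an almost fixed point is in PPAD [17, 5]. With one kinked market, $\Gamma(q)-q$ is nonnegative at the left endpoint and nonpositive at the right one, so bisection finds $q$ in polynomially many steps. With none, (3) is solved once. □

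The case of one firm is also polynomial. One maximizes its concave piecewise quadratic profit, before fees, subject to $x^1\in X^1$ and $HA^1x^1\le T$. This is a quadratic program by [16, Proposition 1], and its multipliers give $w$.

## 3 Bilateral Power Markets

In a *bilateral market*, the markets are nodes of a network. Plant $h$ has owner $f(h)$, node $i(h)$, unit cost $c_h$ and output $g_h\in[0,G_h]$. Firm $f$ may sell in a set $M_f\subseteq M$ of markets, and its total sales must equal its total output. Access is *open* if $M_f=M$ for all $f$. The $i$-th coordinate of $A^fx^f$ is the firm's sales minus its output at node $i$.

We assume that $0\in Y$ and that $\sum_iy_i=0$ on $Y$. The algorithms need nothing more about $Y$. The standard example is a *DC network*, a connected graph whose lines have susceptances $\kappa_{ij}>0$ and limits $T_{ij}>0$. There, $y\in Y$ means that for some angles $\theta_i$,

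$$
\sum_j\kappa_{ij}(\theta_i-\theta_j)=-y_i\quad\text{at every node},\qquad|\kappa_{ij}(\theta_i-\theta_j)|\le T_{ij}\quad\text{on every line}.
$$

Let $\varphi_f$ be the multiplier of firm $f$'s balance equation, and let $u_i\equiv p_i(S_i)-w_i$. The firms' optimality conditions say that, for some $\beta_{fi}\in B_i(S_i)$,

$$
\begin{array}{l}0\le s_{fi}\perp\varphi_f+\beta_{fi}s_{fi}-u_i\ge0,\qquad i\in M_f,\\[3pt] g_h\ \text{ maximizes }\ (\varphi_{f(h)}+w_{i(h)}-c_h)\,g\ \text{ over }\ g\in[0,G_h].\end{array}\tag{4}
$$

Adding a constant to all $w_i$ and subtracting it from all $\varphi_f$ changes nothing.

Both algorithms fix $\varphi$, drop the firms' balance equations, and solve a regularized form of what remains. Let $0<\delta,\eta\le1$. Let $\rho(u,t)$ be either $(u-t)_+$ or its linear interpolation in $t$ on the grid $\delta\mathbb Z$. In both cases $\rho$ is 1-Lipschitz in each variable, nondecreasing in $u$ and nonincreasing in $t$, and

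$$
(u-t)_+\le\rho(u,t)\le(u-t+\delta)_+ .\tag{5}
$$

The regularized conditions are

$$
\begin{array}{l}
s_{fi}=\rho(u_i,\varphi_f)/b_i\quad(i\in M_f),\qquad b_i\in B_i(S_i)+\delta,\\[3pt]
g_h=\widehat g_h(\varphi_{f(h)}+w_{i(h)}),\qquad \widehat g_h(t)\equiv\min\{G_h,(t-c_h)_+/\delta\},\\[3pt]
y_i=S_i-\sum_{i(h)=i}g_h-\eta w_i,\qquad y\ \text{ maximizes }\ w^Ty\ \text{ over }Y,
\end{array}\tag{6}
$$

where $S_i=0$ at a node that is not a market. Let $n$ be the total number of nodes, firms and plants, and let $\overline G\equiv\sum_hG_h$. Let $U\ge1$ bound the absolute values of the costs, of the $p_i(0)$ and of the slopes of the prices.

**Proposition 2** *For every $\varphi$, conditions (6) determine $(s,g,y,w)$ uniquely, and for rational $\varphi,\delta,\eta$ the solution can be computed in polynomial time. The imbalances*

$$
e_f(\varphi)\equiv\sum_is_{fi}-\sum_{f(h)=f}g_h
$$

*are Lipschitz in $\varphi$, with a constant polynomial in $n$, $U$, $1/\delta$ and $1/\eta$. Moreover,*

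$$
\varphi^Te(\varphi)+\tfrac12\eta\|w\|^2\le C\equiv2(U+1)\overline G+\tfrac12n(U+1)^2.\tag{7}
$$

**Proof.** Put $\Lambda_i(u)\equiv\sum_{f:\,i\in M_f}\rho(u,\varphi_f)$. Summing the first line of (6) over the firms gives

$$
0\in S_i\,(B_i(S_i)+\delta)-\Lambda_i(p_i(S_i)-w_i).\tag{8}
$$

As a function of $S_i\ge0$, the right side is $\delta$-strongly increasing, has its jumps filled in, and is nonpositive at zero. So (8) has a unique solution $S_i(w_i)$, which is continuous and nonincreasing in $w_i$. Its graph is a union of polyhedra, one for each choice of a piece of $\Lambda_i$ and a piece or breakpoint of $p_i$. It is therefore piecewise linear, with polynomially many computable pieces.

Let $r$ be the vector of the numbers $\rho(u_i,\varphi_f)$ over the firms with $i\in M_f$. Their sales in market $i$ are $S_ir/\|r\|_1$. If $r=0$, then $S_i=0$ and the sales vanish.

Let $\sigma(w)\equiv\max_{y\in Y}w^Ty=\min\{T^T\mu:\mu\ge0,\ H^T\mu=w\}$. The last line of (6) is the optimality condition for minimizing over $w$ the strongly convex function

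$$
\sum_h\int_0^{\varphi_{f(h)}+w_{i(h)}}\widehat g_h(t)\,dt-\sum_{i\in M}\int_0^{w_i}S_i(t)\,dt+\sigma(w)+\frac\eta2\|w\|^2 .\tag{9}
$$

With $\mu$ as an additional variable, this is a composite separable convex piecewise quadratic program. By [16, Proposition 1], which introduces one variable for each piece, it is equivalent to a convex quadratic program of polynomial size. This proves the first assertion.

Next let $(\varphi,w_i)$ change by at most $\tau$ in each coordinate. By (8), $S_i$ changes by at most $2n\tau/\delta$. Hence $u_i$ and $r$ change by at most $\tau\cdot\mathrm{poly}(n,U,1/\delta)$. Since $\|r\|_1\ge\delta S_i$, the sales vector changes in the $\ell_1$ norm by at most $|\Delta S_i|+2\|\Delta r\|_1/\delta$. The functions $\widehat g_h$ are $1/\delta$-Lipschitz. Finally, when $\varphi$ changes, strong convexity bounds the change in the minimizer of (9) by $1/\eta$ times the change in the gradient of its smooth part. Together these estimates give the Lipschitz bound.

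If $s_{fi}>0$, then $\varphi_f+w_i\le U+1$ by (5). If $g_h>0$, then $\varphi_{f(h)}+w_{i(h)}\ge-U$. Also $w^Ty\ge0$, and $\sum_iS_i\le\overline G+\eta\sqrt n\,\|w\|$ because $\sum_iy_i=0$. Consequently

$$
\begin{aligned}\varphi^Te+\eta\|w\|^2&\le\sum_{f,i}(\varphi_f+w_i)s_{fi}-\sum_h(\varphi_{f(h)}+w_{i(h)})g_h\\&\le(U+1)\big(2\overline G+\eta\sqrt n\,\|w\|\big)\le C+\tfrac12\eta\|w\|^2 .\end{aligned}
$$

This is (7). □

**Theorem 2** *An exact equilibrium of a bilateral market with two firms can be computed in polynomial time, for any number of kinked markets and any access sets.*

**Proof.** Take $\rho(u,t)=(u-t)_+$, $\eta=\delta$ and $\varphi=(\tau,0)$. By (7), $e_1\le\delta$ at $\tau=C/\delta$ and $e_1\ge-\delta$ at $\tau=-C/\delta$. By Proposition 2, bisection finds a $\tau$ with $|e_1|\le\delta$ in time polynomial in $L$ and $\log(1/\delta)$.

At this point $|\tau e_1|\le C$, so (7) gives $\|\eta w\|\le2\sqrt{C\delta}$. Since $e_1+e_2=\eta\sum_iw_i$, both balance equations and the clearing equation hold up to $O(\sqrt\delta)$. In particular, all sales are $O(1)$. Put $\beta_{fi}=b_i-\delta$. Then (6) is (4) with its coefficients perturbed by $\delta s_{fi}$ and $\delta g_h$, and the operator's conditions hold exactly. Thus (2) holds up to $O(\sqrt\delta)$, and Proposition 1 applies for small $\delta$. □

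We turn to approximation. An *$\varepsilon$-equilibrium* is a triple $(x,y,w)$ with $x^f\in X^f$ and $y\in Y$, at which every firm and the operator are within $\varepsilon$ of their optimal values and

$$
\Big\|y-\sum_fA^fx^f\Big\|_1\le\varepsilon .
$$

A bilateral market is *normalized* if one can take $U=1$ and each firm has total capacity at most one. The total capacity of the market may grow with the number of firms. The next result shows that small imbalances can be repaired.

**Proposition 3** *In a normalized market, let $\varphi$ be rational, let $w$ be given by (6), and put $\zeta\equiv\|e(\varphi)\|_1$. Then an $\varepsilon$-equilibrium with $\varepsilon=\max\{4\delta+2\zeta,\ \zeta+\eta\|w\|_1\}$ can be computed in polynomial time.*

**Proof.** Keep $u$, $b$, $w$ and $y$ from (6), and put $\beta_i=b_i-\delta$. With these held fixed, the formulas in (6) make firm $f$'s sales nonincreasing, and its outputs nondecreasing, piecewise linear functions of $\varphi_f$. The sales vanish for large $\varphi_f$, and the outputs vanish for very negative $\varphi_f$. Move $\varphi_f$ to a value $\varphi_f'$ at which sales and output balance, and call the resulting quantities $(s',g')$.

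By monotonicity, the total change in all quantities is $\zeta$. This gives the bound on the clearing error, as well as $|S_i'-S_i|\le\zeta$.

Fix a firm and suppress its index. For a deviation $(\tilde s,\tilde g)$ define

$$
\Pi(\tilde s,\tilde g)\equiv\sum_i\big(u_i-\beta_i(\tilde s_i-s_i')\big)\tilde s_i+\sum_h(w_{i(h)}-c_h)\tilde g_h .
$$

The line of slope $-\beta_i$ supports $p_i$ at $S_i$, and the firm sells at most one unit in all. Hence its profit after the deviation is at most $\Pi(\tilde s,\tilde g)+\zeta$, while its profit at $(s',g')$ is at least $\Pi(s',g')-\zeta$.

By (5), $b_is_i'=(u_i+\gamma_i-\varphi')_+$ for some $\gamma_i\in[0,\delta]$. So $(s',g')$ maximizes, over the firm's strategy set, the linear function with coefficients

$$
u_i+\gamma_i-b_is_i'\qquad\text{and}\qquad w_{i(h)}-c_h-\delta g_h' ,
$$

the multiplier being $\varphi'$. Each coefficient differs from the corresponding entry of $\nabla\Pi(s',g')$ by at most $\delta$. The strategy set has $\ell_1$ diameter at most 4 and $\Pi$ is concave, so $\Pi(\tilde s,\tilde g)\le\Pi(s',g')+4\delta$. □

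It remains to find a $\varphi$ with small imbalances. Under open access, all markets see the firms through the same function $\Lambda$. Likewise, all firms see the markets through one function. Only an interval of bounded length matters for either function, and this makes enumeration possible.

**Theorem 3** *For a normalized bilateral market with open access and rational $0<\varepsilon\le1$, an $\varepsilon$-equilibrium can be computed in time $(2n/\varepsilon)^{c/\varepsilon}\,\mathrm{poly}(L)$, where $c$ is an absolute constant.*

**Proof.** In this proof "polynomial" means polynomial in $n/\varepsilon$. Let $\delta=1/\lceil8/\varepsilon\rceil$ and use the interpolated $\rho$. Here $C\le6n$, so we may choose an inverse polynomial $\eta$ with $\sqrt{4Cn\eta}\le\varepsilon/8$.

By (7), $\varphi^T(e(\varphi)-\eta\varphi)\le0$ on the sphere $\|\varphi\|^2=C/\eta$. By Brouwer's theorem, the ball that it bounds contains a point $\varphi^*$ with $e(\varphi^*)=\eta\varphi^*$. We mark the corresponding solution of (6) with stars. From the radius of the ball and from (7),

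$$
\|e(\varphi^*)\|_1\le\varepsilon/8,\qquad\eta\|w^*\|_1\le\varepsilon/8 .\tag{10}
$$

Define

$$
\Lambda^*(u)\equiv\sum_f\rho(u,\varphi_f^*),\qquad E^*(t)\equiv\sum_{i\in M}\rho(u_i^*,t)/b_i^* .
$$

Both functions are nonnegative and piecewise linear, with breakpoints in $\delta\mathbb Z$. The first is nondecreasing and the second is nonincreasing. Since access is open, $S_i^*$ solves (8) with $\Lambda_i=\Lambda^*$, and the total sales of firm $f$ equal $E^*(\varphi_f^*)$.

Let $a$ be the largest grid point not exceeding $\min_f\varphi_f^*$, and let $J=[a,a+6]$. A firm attaining the minimum sells at most 2, by (10), and $b_i^*\le2$. Thus (5) gives $u_i^*\le\min_f\varphi_f^*+4\le a+5$ for every market. It follows that:

- $\Lambda^*$ vanishes to the left of $J$, and no $u_i^*$ lies to the right of $J$;
- $E^*$ vanishes to the right of $J$, and no $\varphi_f^*$ lies to the left of $J$.

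We may therefore make both functions constant on each side of $J$ without changing any of the values $\Lambda^*(u_i^*)$ or $E^*(\varphi_f^*)$. On $J$ both are bounded by $6n/\delta$.

Let $\xi$ be an inverse polynomial, to be fixed below. Round the values of the two functions at the grid points of $J$ down to multiples of $\xi$, and interpolate. This gives a pair $(\Lambda,E)$ with the same monotonicity, within $\xi$ of the modified functions. There are polynomially many possibilities for $a$, and polynomially many for each of the $2(6/\delta+1)$ values. The algorithm enumerates all such monotone pairs.

For each pair, let $S_i(\cdot)$ be the solution of (8) with $\Lambda_i=\Lambda$. Add

$$
-\sum_f\int_0^{\varphi_f}E(t)\,dt+\frac\eta2\|\varphi\|^2
$$

to the function (9), and minimize jointly over $(\varphi,w)$. This is again an $\eta$-strongly convex composite separable program, solved as in Proposition 2. Keep only the resulting $\varphi$, and solve the original conditions (6) for it. Accept $\varphi$ if that solution satisfies $\|e(\varphi)\|_1\le\varepsilon/4$ and $\eta\|w\|_1\le\varepsilon/4$. By Proposition 3, an accepted $\varphi$ yields an $\varepsilon$-equilibrium.

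It remains to show that the pair obtained by rounding is accepted. For this pair, $|E(\varphi_f^*)-E^*(\varphi_f^*)|\le\xi$. The strong monotonicity in (8) also gives $|S_i(w_i^*)-S_i^*|\le\xi/\delta$. Since $e(\varphi^*)=\eta\varphi^*$ and $y^*\in\partial\sigma(w^*)$, the joint objective has a subgradient at $(\varphi^*,w^*)$ whose entries are at most $\xi/\delta$ in absolute value. Hence

$$
\|\varphi-\varphi^*\|\le\frac{\sqrt n\,\xi}{\delta\eta}.
$$

The proof of Proposition 2 shows that both $e$ and $w$ in (6) are Lipschitz in $\varphi$, with polynomial constants. In view of (10), a sufficiently small inverse polynomial $\xi$ guarantees acceptance. □

## 4 Two Price Caps

We use the following theorem of Mehta [14]. Let a map $\Phi:[0,1]^2\to[0,1]^2$ be given by a circuit with rational constants and gates for addition, multiplication by a rational constant, and maximum. Then finding an exact fixed point of $\Phi$ is PPAD-hard.

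By first projecting the argument onto the square, we may take $\Phi:\mathbb R^2\to[0,1]^2$. In this section $x$ denotes the argument of $\Phi$ and $L$ is the length of the circuit. Write the circuit as

$$
z_k(x)=\max\{0,\ell_k(x,z(x))\},\quad k=1,\dots,m,\qquad\Phi(x)=o(x,z(x)).
$$

Here $\ell_k$ and $o=(o_1,o_2)$ are affine, and $\ell_k$ involves only $x,z_1,\dots,z_{k-1}$. The fixed point equations form a formula of the kind in Proposition 1. So there is a $\delta_0=2^{-\mathrm{poly}(L)}$ for which it is PPAD-hard to find $x$ with

$$
\|\Phi(x)-x\|_\infty\le\delta_0 .\tag{11}
$$

Let $Z(x)\equiv\{z:z_k\ge0,\ z_k\ge\ell_k(x,z)\text{ for all }k\}$. The next statement is a quantitative form of the linear program used in [14].

**Proposition 4** *There is a positive integer vector $\omega$, computable in polynomial time, such that $\omega^T(z-z(x))\ge\|z-z(x)\|_1$ for all $x$ and all $z\in Z(x)$.*

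**Proof.** Let the positive integer $a$ bound the absolute values of the coefficients of the $\ell_k$, and put $d=z-z(x)$. Since $z_k\ge\max\{0,\ell_k(x,z)\}$, we have $d_k\ge-a\sum_{j<k}|d_j|$. Hence $d_k\ge|d_k|-2a\sum_{j<k}|d_j|$. Sum these inequalities with the weights defined by $\omega_j=1+2a\sum_{k>j}\omega_k$. □

The first reduction shows the switching effect of a cap in its simplest form.

**Theorem 4** *Computing an exact equilibrium of the game (1) is PPAD-complete for two firms without network, with two capped markets and two affine markets.*

**Proof.** Membership follows from Theorem 1. Let $\lambda>0$ be small. For $i=1,2$, put

$$
p_i(S)=1-(S-1-\lambda^3)_+,\qquad p_{i+2}(S)=\lambda^4(3-S).
$$

Firm 1 chooses $x\in[0,1]^2$. It sells $1+\lambda^3x_i$ in market $i$ at unit cost $\frac12$, and $x_i$ in market $i+2$ at no cost.

Firm 2 chooses $\xi\in[0,1]^2$ and $z\in Z(\xi)$ with $o(\xi,z)\in[0,1]^2$ and $z_k\le R$, where $R$ bounds all gate values on the square. It sells $\lambda^3(1-o_i(\xi,z))$ in market $i$ at unit cost 1, and $(3-\xi_i)/2$ in market $i+2$ at no cost. It also pays $\lambda^5\omega^Tz$.

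Consider an equilibrium. We have $S_i-1-\lambda^3=\lambda^3(x_i-o_i)$ for $i=1,2$. If $x_i<o_i$, then $x_i<1$ and the price is locally constant. The derivative of firm 1's profit in $x_i$ is then $\frac12\lambda^3+O(\lambda^4)>0$, which is impossible. If $x_i>o_i$, then $x_i>0$ and the price has slope $-1$. The price is at most 1 and the firm sells at least 1, so the derivative is at most $-\frac12\lambda^3+O(\lambda^4)<0$. This is also impossible. Hence $x=o(\xi,z)$.

For every strategy of firm 2, its profit in the two capped markets together lies in $[-2\lambda^6,0]$. Up to a term that depends only on $x$, the rest of its profit is

$$
-\tfrac14\lambda^4\|\xi-x\|^2-\lambda^5\omega^Tz .
$$

Comparison with the strategy $(x,z(x))$ gives $\|\xi-x\|=O(\sqrt\lambda)$. Comparison with $(\xi,z(\xi))$, together with Proposition 4, gives $\|z-z(\xi)\|_1\le2\lambda$. Since $\Phi$ is $O(1)$-Lipschitz, $x=o(\xi,z)=\Phi(x)+O(\sqrt\lambda)$. For small $\lambda$ this implies (11). □

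In a bilateral market the circuit cannot be placed in a firm's strategy set. We place it in the network.

**Theorem 5** *Computing an exact equilibrium of a bilateral market is PPAD-complete for three firms with open access on a DC network that has only two markets, both capped at the same price.*

**Proof.** Membership again follows from Theorem 1. Let $\lambda>0$ be small.

*Markets and firms.* The markets are the nodes 1 and 2, with

$$
p_i(S)=1000-b_i(S-K_i)_+,\qquad(b_1,K_1)=(1,30),\quad(b_2,K_2)=(100,6).
$$

The other *main* nodes are a hub $0$, two nodes $j_1,j_2$, and nodes $v_1,\dots,v_m$.

Let $R\ge1$ bound all $|\ell_k(x,z(x))|$ for $x\in[-20,20]^2$, and let $x^0=(-7,-\frac12)$. Choose $\bar z_1,\dots,\bar z_m$ successively, of polynomial length, so that

$$
\bar z_k\ge R+1,\qquad\bar z_k-\ell_k(x^0,\bar z)\ge R .
$$

Put $\gamma=1/\sum_k\bar z_k$. The firms are numbered 0, 1, 2, and their plants are as follows.

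| Owner | Node | Unit cost | Capacity |
|---|---|---|---|
| 0 | hub | $0$ | 100 |
| 0 | $v_k$ | $-\lambda\omega_k/\gamma$ | 2 |
| 1 | $j_1$ | $c_1=1$ | 9 |
| 2 | $j_2$ | $c_2=40$ | 2 |

Adding 1 to all costs and prices makes the costs positive and does not affect the equilibria. We write $g_1,g_2$ for the outputs of firms 1 and 2.

*The network.* Fix $\theta_0=0$ and describe the angles of the other main nodes by

$$
x_1=\theta_{j_1}-7,\qquad x_2=\theta_{j_2}-\tfrac12,\qquad z_k=\bar z_k-\theta_{v_k},\qquad Q_i=-\theta_i .
$$

Join the hub to $j_f$ by a line of susceptance 1 and limit 12. Join it to market $i$ by a line of susceptance 1 and limit $K_i+1$. Join it to $v_k$ by a line of susceptance $\gamma$ and limit $\gamma\bar z_k$. These lines keep all main angles $O(1)$ and impose $z\ge0$. We also wish to impose

$$
z_k-\ell_k(x,z)\ge0,\qquad r_i\equiv K_i+\lambda^2\big(o_i(x,z)-x_i\big)-Q_i\ge0 .\tag{12}
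$$

Each left side has the form $\tau-\sum_va_v\theta_v$, where $v$ runs over the main nodes other than the hub. The constant $\tau$ is the value at $\theta=0$. It is at least $R$ for the gates and equals $K_i+O(\lambda^2)$ for the markets, so it is positive.

For each of these inequalities, put $d=1+\sum_v|a_v|$ and add two nodes $+$ and $-$, without plants or markets. Join $\pm$ to each $v$ with $\pm a_v>0$ by a line of susceptance $\lambda^3|a_v|$. Join each of the two nodes to the hub by a line that brings its total susceptance to $\lambda^3d$. All these lines have limit 1. Finally, join $+$ to $-$ by a line of susceptance $\lambda^3d$ and limit $\lambda^3\tau/3$.

When no power is injected at the new nodes, their flow equations read

$$
d\,\theta_\pm\pm d\,(\theta_+-\theta_-)=\sum_{\pm a_v>0}|a_v|\,\theta_v .
$$

Subtraction shows that the last line carries $\frac13\lambda^3\sum_va_v\theta_v$. Its limit therefore says exactly that the left side in (12) lies in $[0,2\tau]$.

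The new angles are weighted averages of main angles. So every new line carries $O(\lambda^3)$, and the limits equal to 1 never bind. Up to $O(\lambda^3)$, the injection at $j_f$ is $\theta_{j_f}$, the injection at $v_k$ is $\gamma\theta_{v_k}$, and the withdrawal at market $i$ is $Q_i$.

*The network evaluates the circuit.* Take an equilibrium, and shift $w$ so that $\varphi_0=0$. Its angles can be computed from $y$. They define $x$, a vector $z\in Z(x)$, and slacks $r_i\ge0$. Since $S_i\le K_i+1+O(\lambda^3)$, condition (4) for firm 0 gives

$$
w_i\ge p_i(S_i)-b_iS_i\ge1,\qquad i=1,2 .
$$

Put $W=\max\{w_1,w_2\}$ and $V=\max\{|w_{j_1}|,|w_{j_2}|\}$.

For $\|\tilde x-x\|_\infty\le1$, consider the load flow $\tilde y$ with no injection at the added nodes and with coordinates

$$
\tilde x,\qquad\tilde z=z(\tilde x),\qquad\tilde Q_i=K_i+\lambda^2(\Phi_i(\tilde x)-\tilde x_i).
$$

It respects all line limits. Indeed, $|\tilde\theta_{j_f}|\le10+O(\lambda^3)$ and $1\le\tilde\theta_{v_k}\le\bar z_k$, while the left sides in (12) lie in $[0,R]$ for the gates and vanish for the markets. Its injections lie in $[0,2]$ at each $v_k$ and in $[21,39]$ at the hub. They are thus feasible outputs for the plants of firm 0.

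Add the operator's inequality $w^T(\tilde y-y)\le0$ to the inequalities $(w_{i(h)}-c_h)(\tilde g_h-g_h)\le0$ that (4) provides for these plants. The fees at their nodes cancel, and we obtain

$$
\begin{aligned}\sum_{i=1}^2w_ir_i&+\lambda^2\sum_{i=1}^2w_i\big[\Phi_i(\tilde x)-\tilde x_i-o_i(x,z)+x_i\big]\\&-\sum_{f=1}^2w_{j_f}(\tilde x_f-x_f)+\lambda\,\omega^T(z-z(\tilde x))\le O(\lambda^3)(W+V).\end{aligned}\tag{13}
$$

First let $\tilde x-x$ be the signed unit vector for which $-\sum_fw_{j_f}(\tilde x_f-x_f)=V$. Then

$$
\sum_iw_ir_i+V\le O(\lambda)(W+V).
$$

Thus $V=O(\lambda)W$, and $r_i=O(\lambda)$ in a market with $w_i=W$. That market consequently has a seller $f$, and (4) gives $\varphi_f+W\le1000$. Either $f=0$ and $\varphi_f=0$, or $g_f>0$ and $\varphi_f\ge c_f-V$. In both cases $W\le1000+V$. We conclude that $W=O(1)$ and $V=O(\lambda)$.

Now let $\tilde x=x$. By Proposition 4, (13) yields

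$$
\sum_iw_ir_i+(\lambda-O(\lambda^2))\,\|z-z(x)\|_1\le O(\lambda^3).
$$

So $r_i=O(\lambda^3)$ and $\|z-z(x)\|_1=O(\lambda^2)$. Therefore

$$
S_i-K_i=\lambda^2\big(\Phi_i(x)-x_i+O(\lambda)\big),\qquad i=1,2.\tag{14}
$$

*The caps close the loop.* Since $V=O(\lambda)$, condition (4) shows for $f=1,2$ that $\varphi_f\ge c_f-O(\lambda)>0$ if firm $f$ sells anything. It also shows that $\varphi_f\le c_f+O(\lambda)$ if the firm is below capacity. Firm 2 does not sell in market 1, because firm 0's condition gives $u_1\le S_1<31$, whereas a sale would require $u_1\ge\varphi_2>39$.

Suppose $S_i<K_i$. Then all $\beta_{fi}$ vanish, so $u_i\le\varphi_0=0$ and only firm 0 sells in market $i$. For $i=1$ this gives $g_1\le S_2=6+O(\lambda^2)$. For $i=2$ it gives $g_2=0$. In both cases $x_i<0$.

Suppose $S_i>K_i$. Then $s_{fi}=(u_i-\varphi_f)_+/b_i$ for all $f$. Firm 0 is the largest seller, so $u_i/b_i\ge K_i/3$. Either firm $i$ is at capacity, or

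$$
g_i\ge s_{ii}\ge K_i/3-c_i/b_i-O(\lambda).
$$

Hence $g_1\ge9-O(\lambda)$ if $i=1$, and $g_2\ge1.6-O(\lambda)$ if $i=2$. In both cases $x_i>1$.

Choose $\lambda$ so small that the term $O(\lambda)$ in (14) is less than $\delta_0$ in absolute value. If $\Phi_i(x)-x_i>\delta_0$, then $S_i>K_i$, so $x_i>1\ge\Phi_i(x)$, a contradiction. If $\Phi_i(x)-x_i<-\delta_0$, then $S_i<K_i$, so $x_i<0\le\Phi_i(x)$, again a contradiction. Thus $x$ satisfies (11). □

## 5 Restricted Market Access

We finally show that open access cannot be dropped from Theorem 3. In the problem Pure-Circuit [4], variables take values in $\{0,1,\bot\}$, and each variable is the output of exactly one gate. There are two kinds of gates.

- A NOR gate has two inputs and one output. The output must be 1 if both inputs are 0, and 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if it lies in $\{0,1\}$.

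Finding an assignment that satisfies all gates is PPAD-complete [4].

It is convenient to have a single kind of gate. A *cell* has one or two entering wires and at most two leaving wires, and obeys three rules:

(a) if there are two leaving wires, at least one has value 0 or 1;

(b) if all entering wires are 0, all leaving wires are 1;

(c) if some entering wire is 1, all leaving wires are 0.

A NOR gate is a cell. A PURIFY gate is obtained from two cells in series, and it can also be used to duplicate a wire. An unused wire can be sent into a cell with no leaving wire. So it is PPAD-hard to satisfy a network of cells in which each wire leaves exactly one cell and enters exactly one cell.

**Theorem 6** *Computing a $10^{-6}$-equilibrium of a normalized bilateral market with restricted access is PPAD-complete. This holds even if the network is a star, all markets have the same capped price function, each firm has access to one market and owns at most three plants, and each market has two firms.*

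**Proof.** Membership follows from Theorem 1. We construct an unnormalized market and prove hardness for every $\varepsilon<\Delta\equiv1/20$. Dividing all quantities, costs and prices by 80 then normalizes the market and divides payoffs by 6400, which gives the stated constant.

For each cell, attach a leaf to the hub by a line of limit 33. The leaf is a market with price $80-(S-33.5)_+$. It is served by two firms that sell nowhere else.

- The *rival* owns a plant at the hub with cost 40 and capacity 36.
- The *cell firm* owns a plant at the hub with cost 0 and capacity 30. For each leaving wire it also owns a plant of capacity 1, located at the leaf of the cell that the wire enters. The first of these plants has cost 60 and the second has cost 70.

Take an $\varepsilon$-equilibrium, and shift $w$ so that the fee at the hub is zero. Give a wire the value 0 if its plant produces less than $\Delta$, the value 1 if it produces more than $1-\Delta$, and $\bot$ otherwise. We repeatedly use the fact that no player has a feasible move of length $\Delta$ along which its payoff grows at rate at least 1.

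Fix a leaf, with fee $w$. Let $a$ and $r$ be the sales of the cell firm and of the rival, and let $S=a+r$. Let $I\le2$ be the total output of the plants at the leaf. By the line limit and approximate clearing, $S<33+I+\Delta$. So the price stays in $(78.4,80]$ along every move of length $\Delta$.

The rival can raise its sales at a profit rate of at least $78-36-40-w$. Hence $w>1$, and the operator must send more than $33-\Delta$ to the leaf. Thus

$$
33+I-2\Delta<S<33+I+\Delta .\tag{15}
$$

Since $a\le32$, we have $r>\Delta$. The rival can therefore lower its sales, and it gains at rate at least $w-40$ by doing so. Hence $w<41$.

The cell firm gains at rate at least $78-32-41$ by selling more from its hub plant. That plant must then produce more than $30-\Delta$. Consequently $a>30-\Delta$ and $r<5+2\Delta$. Raising the rival's sales now pays at rate at least $78.4-5.15-40-w$. We conclude that

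$$
32<w<41\quad\text{at every leaf}.
$$

Net of the fee at its own leaf, the unit cost of a first wire plant therefore lies in $(19,28)$, and that of a second wire plant lies in $(29,38)$. Shifting output from the second plant to the first pays at a rate above 1. So the first wire is 1 or the second is 0. This proves (a).

If all entering wires are 0, then $S+\Delta<33.5$ by (15), and the price stays at 80 when sales rise by $\Delta$. Selling more from a wire plant pays at a rate above $80-41-38=1$. So every leaving wire is 1, which proves (b).

If some entering wire is 1, then $S-\Delta>33.8$ by (15). While the cell firm lowers its sales by $\Delta$, the price has slope $-1$ and stays below 79.7, and the firm's sales stay above 29.9. Lowering its sales together with the output of a wire plant therefore pays at a rate above

$$
19+32+29.9-79.7=1.2 .
$$

So every leaving wire is 0, which proves (c). □
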